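# Existence of retractions of bounded distortion via linear contractibility on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which complete connected Riemannian manifolds of dimension $n\ge2$ admit a retraction $R$ such that $\operatorname{dist}(x,R_x(g))$ is uniformly comparable to $\|g\|$. The lower estimate alone can be achieved exactly when the manifold is homeomorphic to $\mathbb R^n$. Both estimates can be achieved exactly when balls and, for $n\geq 3$, loops in annuli are contractible with linear control. A quantitative version holds for steps of bounded length. Under nonnegative sectional curvature the criterion is equivalent to Euclidean volume growth, and for homogeneous manifolds it is equivalent to contractibility.

*Key words and phrases.* Riemannian manifolds, Retractions, Descent methods, Linear contractibility.

*AMS Subject Classifications:* 53C23, 57N65, 65K05.

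## 1. Introduction

This paper deals with the relation between the length of a step in a tangent space and the distance which the step covers on the manifold. A descent method on a Riemannian manifold $M$ computes a vector $g\in T_xM$ and moves to $R_x(g)$, where $R$ is a retraction; see [1]. Step size rules and trust regions are expressed in terms of $\|g\|$, whereas convergence is measured by the Riemannian distance. To connect the two, Hosseini's analysis of subgradient-oriented descent methods [18] makes the standing assumption

$$m_1\|g\|\le \operatorname{dist}(x,R_x(g))\le m_2\|g\|,\qquad x\in M,\ g\in T_xM, \tag{1.1}$$

with $m_1,m_2>0$.

In [18] the constants are quantified after $x$ and $g$. If they may depend on $g$, then (1.1) only says that $R_x(g)\neq x$ for $g\ne0$. This can be arranged on every manifold, by compressing each tangent space into a ball on which the exponential map is injective. We therefore take the constants to be independent of $g$, and also of $x$ unless we say otherwise.

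Every retraction satisfies (1.1) for short vectors near a given point; see [24] for local estimates of this kind. Retractions on submanifolds can be constructed from projections [2], and in complexity theory the steps may be confined to balls whose size is governed by the injectivity radius [3]. Globally, the exponential map satisfies (1.1) on a Hadamard manifold, while no retraction does so on a compact manifold. Which manifolds, then, admit a retraction satisfying (1.1)? As far as we know, this question has not been considered. It cannot be decided by looking at geodesics. In the Heisenberg group the exponential map violates (1.1) along the center, but we shall see that another retraction satisfies it.

The closest earlier work belongs to topology and metric geometry. Homotopical criteria for recognizing $\mathbb R^n$ are given in [8, 11, 26, 27]. Manifolds whose balls are contractible in controlled larger balls were studied by Gromov [13], Grove and Petersen [14], and Greene and Petersen [12]. Semmes [25] used linear control of this type to construct maps of nonzero degree from such a space to a sphere. A retraction requires maps in the opposite direction, depending continuously on the base point. We show that contractibility of balls does not suffice for this, and we identify the missing condition. We borrow the eventual Hurewicz theorem of Ferry and Quinn [10, 23], and an induction over skeleta of the kind used for approximate fibrations [5].

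We prove two characterizations for complete connected manifolds of dimension $n\ge2$. First, the lower inequality in (1.1) can be achieved if and only if $M$ is homeomorphic to $\mathbb R^n$, whether or not $m_1$ may depend on $x$ (Theorem 3.2). Second, both inequalities can be achieved if and only if every ball is contractible in a proportionally larger ball and, for $n\geq3$, every loop in an annulus is contractible in a proportionally larger annulus (Theorem 4.4). The second theorem is our main result. It needs no curvature, volume or injectivity radius assumption, and its quantitative form for steps of bounded length applies to compact manifolds as well. In Section 5 we evaluate the criterion under lower sectional curvature bounds and on homogeneous manifolds. These are existence results; we obtain neither closed formulas for the retractions nor bounds on their derivatives.

## 2. Preliminaries

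Throughout, $M$ is a smooth, connected, complete Riemannian manifold without boundary, of dimension $n\geq2$. The base point of a tangent vector $g$ is denoted by $x$. We write $B(x,r)$ and $\bar B(x,r)$ for the open and closed balls, and

$$A(x;a,b)=\{y\in M:\ a<\operatorname{dist}(x,y)<b\},\qquad 0\le a<b.$$

Homology has integer coefficients unless stated otherwise. For degree theory, duality and the Hurewicz theorem we refer to [4].

**Definition 2.1** (Distortion of a retraction)**.** *A retraction is a smooth map $R:TM\to M$ whose restrictions $R_x$ to $T_xM$ satisfy $R_x(0_x)=x$ and $DR_x(0_x)=\mathrm{id}$. Let $\lambda>1$ and $\rho\in(0,\infty]$. We say that $R$ has distortion $\lambda$ up to scale $\rho$ if*

$$\lambda^{-1}\|g\|\le\operatorname{dist}(x,R_x(g))\le\lambda\|g\|$$

*for all $x\in M$ and all $g\in T_xM$ with $\|g\|<\rho$.*

Thus (1.1) means that $R$ has finite distortion up to scale $\infty$. The next lemma allows us to work with continuous maps.

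**Lemma 2.2.** *Let $F:TM\to M$ be continuous and equal to $\exp$ near the zero section, with $F(g)\ne x$ for $g\neq0$. For every $\nu>1$ there is a retraction $R$ such that*

$$\nu^{-1}\operatorname{dist}(x,F(g))\le\operatorname{dist}(x,R_x(g))\le\nu\operatorname{dist}(x,F(g)),\qquad g\in TM.$$

*Proof.* Choose a closed neighborhood $Q$ of the zero section such that $F=\exp$ near $Q$. Choose a continuous function $\eta>0$ on $TM$ with $\eta(g)\le(1-\nu^{-1})\operatorname{dist}(x,F(g))$ outside $Q$. The relative smooth approximation theorem [17, Chapter 2] gives a smooth map $R$ with $R=F$ on $Q$ and $\operatorname{dist}(R(g),F(g))<\eta(g)$ everywhere. The triangle inequality gives the estimates. $\square$

## 3. The lower distance estimate on Riemannian manifolds

In this section we show that the lower inequality in (1.1) is a purely topological restriction. We begin with a local form of the classical fact that maps of degree one are surjective on fundamental groups and on homology. We call a map $F$ *proper over* $U$ if $F:F^{-1}(U)\to U$ is proper.

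**Lemma 3.1.** *Let $S$ and $V$ be connected $n$-manifolds without boundary, with $S$ simply connected. Let $F:S\to V$ be continuous and proper over a connected open set $U\subset V$.*

*(a) If the degree of $F$ over $U$ is nonzero modulo $2$, then $U$ is orientable.*

*(b) If $U$ is oriented and the degree is $\pm1$, then every loop in $U$ is null-homotopic in $V$, and the image of $H_k(U)$ in $H_k(V)$ is contained in $F_*H_k(S)$ for every $k$.*

*Proof.* Let $p:\tilde V\to V$ be the universal covering and let $\tilde F$ be a lift of $F$. The components $U_\alpha$ of $p^{-1}(U)$ all cover $U$ with the same number $\ell$ of sheets, namely the order of the image of $\pi_1(U)$ in $\pi_1(V)$. The map $\tilde F$ is proper over each $U_\alpha$. Let $d_\alpha$ be its degree there, taken modulo $2$ in case (a), and with respect to the lifted orientation in case (b).

Fix $y\in U$. Since $F^{-1}(y)$ is compact, only finitely many points of $p^{-1}(y)$ lie in the image of $\tilde F$, and $\deg F$ is the sum of the degrees of $\tilde F$ at these points. If $\ell=\infty$, then $\tilde F$ omits a point of each $U_\alpha$, so that all $d_\alpha$ vanish and $\deg F=0$. Hence $\ell$ is finite and

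$$\deg F=\ell\sum_\alpha d_\alpha .$$

In case (a), $\ell$ is odd. Thus $U$ has an orientable covering with an odd number of sheets, and so it is orientable. In case (b), $\ell=1$, which proves the assertion about loops.

Finally, by Poincaré duality every class in $H_k(U)$ has the form $\omega\cap[U]$ with $\omega\in H^{n-k}_c(U)$. Up to sign, this class is the image of $F^*\omega\cap[F^{-1}(U)]$. $\square$

We shall use the following theorem. A contractible open $n$-manifold, $n\ge3$, is homeomorphic to $\mathbb R^n$ if it is simply connected at infinity. Here the last condition means that every compact set $K$ lies in a compact set $K'$ such that loops outside $K'$ are null-homotopic outside $K$. See [27] for $n\geq5$, [11] for $n=4$, and [8] together with the Poincaré conjecture [22] for $n=3$. Given this theorem, the implication (c)$\Rightarrow$(a) below is a degree argument of a classical type; compare [26].

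**Theorem 3.2.** *The following are equivalent.*

*(a) $M$ is homeomorphic to $\mathbb R^n$.*

*(b) For every $m\in(0,1)$ there is a retraction $R$ with $\operatorname{dist}(x,R_x(g))\ge m\|g\|$ for all $x\in M$ and $g\in T_xM$.*

*(c) There are a retraction $R$, a point $x$ and a number $m>0$ with $\operatorname{dist}(x,R_x(g))\ge m\|g\|$ for all $g\in T_xM$.*

*Proof.* Clearly (b) implies (c).

Assume (c). The map $R_x$ is proper, it is a local diffeomorphism at $0_x$, and $R_x^{-1}(x)=\{0_x\}$. We apply Lemma 3.1 with $S=T_xM$ and $U=V=M$. By part (a), $M$ is orientable. Hence $R_x$ has degree $\pm1$, and in particular it is onto. By part (b), $M$ is simply connected and acyclic, hence contractible. This proves (a) if $n=2$.

Let $n\ge3$ and let $K\subset M$ be compact. Choose $s>0$ with $R_x^{-1}(K)\subset\{\|g\|\le s\}$, and put

$$K'=R_x(\{\|g\|\le s\}),\qquad S=\{g\in T_xM:\ \|g\|>s\}.$$

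Let $V$ be the component of $M\setminus K$ containing $R_x(S)$. Every component $U$ of $M\setminus K'$ satisfies $R_x^{-1}(U)\subset S$ and $U\subset V$. Since $S$ is simply connected, Lemma 3.1 shows that loops in $U$ are null-homotopic in $V$. Thus $M$ is simply connected at infinity, and (a) follows.

Assume (a), and let $h:M\to\mathbb R^n$ be a homeomorphism. Choose a continuous function $\varepsilon$ with $0<\varepsilon(x)<\operatorname{inj}(x)$. Define $G(g)=\exp_xg$ for $\|g\|\le\varepsilon(x)$, and otherwise

$$G(g)=h^{-1}\Big(h(x)+\frac{\|g\|}{\varepsilon(x)}\Big[h\Big(\exp_x\frac{\varepsilon(x)g}{\|g\|}\Big)-h(x)\Big]\Big).$$

The map $G$ is continuous, and $G(g)\ne x$ for $g\ne0$. By completeness, $\operatorname{dist}(x,G(g))\to\infty$ as $\|g\|\to\infty$, uniformly for $x$ in compact sets. Consequently there is a continuous function $\delta>0$ on $M$ with

$$\operatorname{dist}(x,G(g))\ge\min\{\|g\|,\delta(x)\}.$$

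We can therefore cover $TM$ by open sets $O_i$, and choose numbers $t_i\ge1$, such that

$$\operatorname{dist}(x,G(tg))\ge\|g\|\qquad\text{for all } g\in O_i,\ t\ge t_i .$$

Here we take $O_0=\{\|g\|<\delta(x)\}$ with $t_0=1$, and the remaining sets relatively compact in $\{\|g\|>\delta(x)/2\}$. Let $\{\chi_i\}$ be a subordinate partition of unity, and put $\tau=\sum_i t_i\chi_i$ and $F(g)=G(\tau(g)g)$. For every $g$ there is an $i$ with $g\in O_i$ and $\tau(g)\geq t_i$. Hence $\operatorname{dist}(x,F(g))\ge\|g\|$. Moreover $F=\exp$ near the zero section. Lemma 2.2 with $\nu=1/m$ gives (b). $\square$

**Remark 3.3.** By Theorem 3.2, condition (1.1) fails for every complete metric on a manifold which is not homeomorphic to $\mathbb R^n$, even if the constants may depend on $x$. This does not restrict the convergence argument in [18, Theorem 4.5]. That argument uses only the upper inequality, for bounded steps based in a compact sublevel set, where it holds for every retraction.

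## 4. Retractions of bounded distortion on Riemannian manifolds

Unlike the lower estimate, the two-sided estimate depends on the metric. The relevant property is the following.

**Definition 4.1** (Round manifold)**.** *Let $\lambda>1$ and $\rho\in(0,\infty]$. We call $M$ $\lambda$-round up to scale $\rho$ if the following hold for every $x\in M$.*

- *(R1) For $0<r<\rho$, the ball $B(x,r)$ is contractible in $B(x,\lambda r)$.*
- *(R2) If $n\geq3$ and $0<a<b<\rho$, every loop in $A(x;a,b)$ is null-homotopic in $A(x;a/\lambda,\lambda b)$.*

Condition (R1) is usually called linear local contractibility. Example 5.6 shows that it does not imply (R2).

We call an inclusion $X\subset X'$ *$1$-trivial* if any two points of $X$ are joined by a path in $X'$ and every loop in $X$ is null-homotopic in $X'$. The next lemma is a form of the eventual Hurewicz theorem [10, 23]. We prove the version that we need.

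**Lemma 4.2.** *Let $k\ge1$ and $N_k=5\cdot2^{k-1}-1$. Let $(X_0,A_0)\subset\dots\subset(X_{N_k},A_{N_k})$ be pairs of spaces with $A_0\ne\emptyset$. Assume that all inclusions $X_i\subset X_{i+1}$ and $A_i\subset A_{i+1}$ are $1$-trivial, and that all maps $H_*(X_i,A_i)\to H_*(X_{i+1},A_{i+1})$ vanish. If $(K,L)$ is a CW pair with $\dim K\le k$, then every map $(K,L)\to(X_0,A_0)$ is homotopic in $X_{N_k}$, relative to $L$, to a map into $A_{N_k}$.*

*Proof.* We show by induction that the inclusion $(X_0,A_0)\subset(X_{N_k},A_{N_k})$ factors through a pair $(Z,Y)$ of simply connected spaces with $H_j(Z,Y)=0$ for $j\le k$. Such a pair is $k$-connected by the relative Hurewicz theorem, and the lemma follows by compressing $K$ into $Y$ cell by cell.

Let $k=1$. Attach $1$-cells to $A_0$ to make it path connected, and then $2$-cells to obtain a simply connected space $Y$. The inclusion of $A_0$ extends over the $1$-cells with values in $A_1$, and over the $2$-cells with values in $A_2$. Thus $X_0\cup_{A_0}Y$ maps to $X_2$. The same procedure enlarges this space to a simply connected space $Z$ which maps to $X_4$. The pair $(Z,Y)$ has the required properties.

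Assume the claim for $k$, and write $m=N_k$, so that $N_{k+1}=2m+1$. Using the claim twice, we factor the inclusion as

$$(X_0,A_0)\to(Z,Y)\to(X_m,A_m)\to(X_{m+1},A_{m+1})\to(Z',Y')\to(X_{2m+1},A_{2m+1}).$$

The map $(Z,Y)\to(Z',Y')$ vanishes on $H_{k+1}$, and hence on $\pi_{k+1}$ by the Hurewicz theorem. Represent generators of $H_{k+1}(Z,Y)$ by maps $\alpha:(D^{k+1},S^k)\to(Z,Y)$. In $X_{2m+1}$, each $\alpha$ becomes homotopic relative to $S^k$ to a map into $A_{2m+1}$.

For each $\alpha$, attach a $(k+1)$-cell $e_\alpha$ to $Y$ along $\alpha|_{S^k}$. Attach to $Z$ both $e_\alpha$ and a $(k+2)$-cell with boundary $\alpha\cup e_\alpha$. Call the resulting pair $(Z^+,Y^+)$. The homotopies just found extend our map to a map $(Z^+,Y^+)\to(X_{2m+1},A_{2m+1})$.

The space $Y^+$ is simply connected, and $Z^+$ deformation retracts onto $Z$. The cells $e_\alpha$ generate $H_{k+1}(Z^+,Y)$. The exact sequence of the triple $(Z^+,Y^+,Y)$ therefore gives $H_j(Z^+,Y^+)=0$ for $j\le k+1$. $\square$

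The following lemma says that in a round manifold, discs can be pushed away from the center of a punctured ball with linear control.

**Lemma 4.3.** *Let $M$ be $\lambda$-round up to scale $\rho$, and put $\mu=\lambda^{2N_{2n}}$. Let $x\in M$, $0<a<b<\rho/\mu$ and $0\le k\le2n$. Then every map*

$$(D^k,\partial D^k)\to\big(A(x;0,b),A(x;a,b)\big)$$

*is homotopic in $A(x;0,\mu b)$, relative to $\partial D^k$, to a map into $A(x;a/\mu,\mu b)$.*

*Proof.* Let $r<\rho$. The inclusion $B(x,r)\subset M$ is null-homotopic, so $B(x,r)$ is orientable. Also $B(x,r)\ne M$, since otherwise $M$ would be a closed contractible manifold. In particular, all annuli below are nonempty. Moreover, (R1) applied to the radius $r/\lambda$ shows that

$$\bar B(x,r/\lambda^2)\ \text{ is contractible in }\ B(x,r). \tag{4.1}$$

i) Suppose that $n\ge3$. For $0\le i\le N_{2n}$ put

$$a_i=\lambda^{-2i}a,\qquad b_i=\lambda^{2i}b,\qquad X_i=A(x;0,b_i),\qquad A_i=A(x;a_i,b_i).$$

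Duality in the oriented manifold $B(x,b_i)$ [4, Section VI.8] gives isomorphisms

$$H_j(X_i,A_i)\cong\check H^{n-j}\big(\bar B(x,a_i),\{x\}\big).$$

Under these isomorphisms, the inclusion into $(X_{i+1},A_{i+1})$ corresponds to restriction to $\bar B(x,a_{i+1})$. This restriction vanishes by (4.1). Hence $H_*(X_i,A_i)\to H_*(X_{i+1},A_{i+1})$ is zero.

The punctured ball $X_i$ is connected, so $H_1(X_i,A_i)\to\tilde H_0(A_i)$ is onto. It follows that $A_i$ lies in one component of $A_{i+1}$. By (R2), the inclusion $A_i\subset A_{i+1}$ is $1$-trivial. So is $X_i\subset X_{i+1}$, since each loop in $X_i$ lies in an annulus with positive inner radius. Lemma 4.2 now applies.

ii) Suppose that $n=2$. Put $V=B(x,\lambda^2b)$, which is a connected noncompact surface. Choose a compact connected subsurface $W\subset B(x,\lambda b)$ containing $\bar B(x,b)$ in its interior. Each boundary circle of $W$ is null-homotopic in $V$, and hence bounds a disc in $V$ [9, Theorem 1.7]. One of these discs contains $W$, for otherwise their union with $W$ would be both compact and open in $V$. Its interior $D$ is homeomorphic to $\mathbb R^2$ and satisfies $B(x,b)\subset D\subset V$.

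Let $K=\bar B(x,a/\lambda^2)$, and let $\hat K$ be the union of $K$ and those components of $D\setminus K$ which are relatively compact in $D$. By Borsuk's separation criterion, $K$ is not contractible in $D\setminus\{y\}$ when $y\in\hat K\setminus K$. Hence (4.1) gives $\hat K\subset B(x,a)$.

The set $\hat K$ is a plane continuum with connected complement. Therefore $D\setminus\hat K$ is an open annulus, and its inclusion into $D\setminus\{x\}$ is a homotopy equivalence. The assertion follows from

$$\big(A(x;0,b),A(x;a,b)\big)\subset\big(D\setminus\{x\},D\setminus\hat K\big)\subset\big(A(x;0,\mu b),A(x;a/\mu,\mu b)\big).\qquad\square$$

We can now prove the main result.

**Theorem 4.4.** *There is an integer $N$, depending only on $n$, such that the following hold for all $\lambda>1$ and $\rho\in(0,\infty]$.*

- *If $M$ has a retraction of distortion $\lambda$ up to scale $\rho$, then $M$ is $\lambda^N$-round up to scale $\rho/\lambda^N$.*
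- *If $M$ is $\lambda$-round up to scale $\rho$, then $M$ has a retraction of distortion $\lambda^N$ up to scale $\rho/\lambda^N$.*

*In particular, $M$ has a retraction satisfying (1.1) with constants independent of $x$ and $g$ if and only if $M$ is $\lambda$-round up to scale $\infty$ for some $\lambda$.*

*Proof.* We take $N=(2N_{2n}+3)(2n+2)$.

For the first assertion, fix $x$ and let $F$ be the restriction of $R_x$ to $\{\|g\|<\rho\}$. Let $b<\rho/\lambda$. Since $F^{-1}(B(x,b))\subset\{\|g\|<\lambda b\}$, the map $F$ is proper over $B(x,b)$. It is a local diffeomorphism at $0_x$, and $F^{-1}(x)=\{0_x\}$. Apply Lemma 3.1 with

$$S=\{\|g\|<\lambda b\},\qquad U=B(x,b),\qquad V=B(x,\lambda^2b).$$

We find that $B(x,b)$ is orientable and that $F$ has degree $\pm1$ over it. Furthermore, the inclusion $U\subset V$ is $1$-trivial and vanishes on reduced homology.

For $r<\rho/\lambda^N$, apply Lemma 4.2 with $k=n$ to the pairs $(B(x,\lambda^{2i}r),\{x\})$, with $K$ a triangulation of $B(x,r)$ and $L=\emptyset$. It shows that $B(x,r)$ is contractible in $B(x,\lambda^{2N_n}r)$. This proves (R1).

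Next let $n\geq3$ and $0<a<b<\rho/\lambda$. The shell $S=\{a/\lambda<\|g\|<\lambda b\}$ is simply connected. Let $V$ be the component of $A(x;a/\lambda^2,\lambda^2b)$ containing $F(S)$, and let $U$ be any component of $A(x;a,b)$. Then $F^{-1}(U)\subset S$. Since $U\subset B(x,b)$, the degree of $F$ over $U$ is $\pm1$. In particular $U\subset F(S)\subset V$, and Lemma 3.1 gives (R2).

We prove the second assertion in three steps. Let $\mu$ be as in Lemma 4.3, and put

$$\nu=\lambda^3\mu,\qquad \theta=\nu^{-(2n+2)}=\lambda^{-N}.$$

Let $T$ be the complement of the zero section in $TM$. For $g\in T$ and $y\in M$ define

$$s(g)=\min\{\|g\|,\theta\rho\},\qquad w(g,y)=\frac{\operatorname{dist}(x,y)}{s(g)}.$$

Choose a continuous function $\varepsilon$ with $0<\varepsilon(x)<\min\{\operatorname{inj}(x),\theta\rho\}$, and put

$$F_0(g)=\exp_x\big(\min\{1,\varepsilon(x)/\|g\|\}\,g\big).$$

Then $0<w(g,F_0(g))\le1$, with equality on the right if $\|g\|\le\varepsilon(x)$. We shall deform $F_0$ so that $w$ also becomes bounded from below.

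i) *Freezing the base point.* Let $g_0\in T$ have base point $x_0$, and let $\delta>0$ be small. For $x$ near $x_0$ there are homeomorphisms $\varphi_x$ of $M$ which equal the identity outside $B(x_0,\delta)$ and satisfy $\varphi_x(x_0)=x$, with $\varphi_x(y)$ and $\varphi_x^{-1}(y)$ continuous in $(x,y)$. They are obtained by cutting off translations in a chart. For all $y\in M$ we have

$$|\operatorname{dist}(x,\varphi_x(y))-\operatorname{dist}(x_0,y)|\le2\delta .$$

If $\delta$ is sufficiently small, it follows that $g_0$ has a neighborhood $O(g_0)$ in $T$ such that

$$\lambda^{-1}\le\frac{\max\{w(g,\varphi_x(y)),\theta\}}{\max\{w(g_0,y),\theta\}}\le\lambda\qquad\text{for all } g\in O(g_0),\ y\in M. \tag{4.2}$$

Choose a locally finite triangulation of the $2n$-manifold $T$ such that every closed simplex lies in some $O(g_0)$, and also in one of the two sets $\{\|g\|<\varepsilon(x)\}$ and $\{\|g\|>\varepsilon(x)/2\}$. The simplices contained in the first of these sets form a subcomplex $L$. It contains every $g\in T$ with $\|g\|\le\varepsilon(x)/2$. Let $T_k$ be the union of $L$ and the $k$-skeleton, with $T_{-1}=L$.

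ii) *Induction over skeleta.* We construct a continuous map $H:T_k\times[0,1]\to M$, extending the one already constructed for $T_{k-1}$, such that

$$H(g,0)=F_0(g),\qquad 0<w(g,H(g,t))\le\nu^{k+1},\qquad w(g,H(g,1))\ge\nu^{-(k+1)}. \tag{4.3}$$

For $k=-1$ we take $H(g,t)=F_0(g)=\exp_xg$.

Let $0\le k\le2n$, and let $\sigma\subset O(g_0)$ be a $k$-simplex not in $L$. The map $H$ is already prescribed on the $k$-disc

$$\Delta=(\sigma\times\{0\})\cup(\partial\sigma\times[0,1]),\qquad\partial\Delta=\partial\sigma\times\{1\}.$$

It satisfies $0<w\le\nu^k$ on $\Delta$ and $w\ge\nu^{-k}$ on $\partial\Delta$. Put $H'(g,t)=\varphi_x^{-1}(H(g,t))$. This map avoids $x_0$. By (4.2), it sends $(\Delta,\partial\Delta)$ into $(A(x_0;0,b),A(x_0;a,b))$, where

$$a=\lambda^{-2}\nu^{-k}s(g_0),\qquad b=\lambda^2\nu^ks(g_0).$$

Since $s(g_0)\le\theta\rho$, we have $\mu b<\rho$, and Lemma 4.3 applies.

The boundary of the ball $\sigma\times[0,1]$ is the union of the discs $\Delta$ and $\sigma\times\{1\}$ along $\partial\Delta$. The homotopy provided by Lemma 4.3 therefore defines an extension of $H'$ to $\sigma\times[0,1]$ with values in $A(x_0;0,\mu b)$, which sends $\sigma\times\{1\}$ into $A(x_0;a/\mu,\mu b)$.

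Set $H(g,t)=\varphi_x(H'(g,t))$. Then $H(g,t)\neq x$, and (4.2) gives

$$w(g,H(g,t))\le\lambda^3\mu\nu^k=\nu^{k+1},\qquad \max\{w(g,H(g,1)),\theta\}\ge\nu^{-(k+1)}.$$

Since $\theta<\nu^{-(k+1)}$, this is (4.3). The extensions over different $k$-simplices agree on their common faces, so the induction step is complete.

iii) *Smoothing.* Define $F(g)=H(g,1)$ on $T=T_{2n}$, and $F(0_x)=x$. Then $F=\exp$ on $\{\|g\|\le\varepsilon(x)/2\}$, so $F$ is continuous on $TM$. By (4.3),

$$\nu^{-(2n+1)}s(g)\le\operatorname{dist}(x,F(g))\le\nu^{2n+1}s(g),\qquad g\in T.$$

Lemma 2.2 gives a retraction of distortion $\nu^{2n+2}=\lambda^N$ up to scale $\theta\rho=\rho/\lambda^N$. $\square$

## 5. Curvature bounds and homogeneous manifolds

In this section we evaluate the criterion of Theorem 4.4. By a *cell* we mean an open subset of $M$ homeomorphic to $\mathbb R^n$.

**Lemma 5.1.** *Let $\lambda>1$. Assume that for every $x\in M$ and $0<r<\rho$ there is a cell $D$ with $B(x,r)\subset D\subset B(x,\lambda r)$. Then $M$ is $\lambda^2$-round up to scale $\rho$.*

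*Proof.* Condition (R1) is immediate. Let $n\ge3$ and $0<a<b<\rho$. Choose cells with

$$B(x,a/\lambda)\subset D_1\subset B(x,a),\qquad B(x,b)\subset D_2\subset B(x,\lambda b).$$

Let $K$ be a closed Euclidean ball, in the coordinates of $D_1$, which contains $\bar B(x,a/\lambda^2)$. The open sets $D_1$ and $D_2\setminus K$ cover $D_2$, and their intersection $D_1\setminus K$ is simply connected. By van Kampen's theorem, $D_2\setminus K$ is simply connected. Since $A(x;a,b)\subset D_2\setminus K\subset A(x;a/\lambda^2,\lambda b)$, condition (R2) follows. $\square$

The exponential map preserves the length of a step up to the injectivity radius. If an arbitrarily small error is allowed, a retraction can do the same up to the first critical value of the distance functions.

**Corollary 5.2.** *Assume that for every $x$ the function $\operatorname{dist}(x,\cdot)$ has no critical point, in the sense of Grove and Shiohama [15], in $B(x,\rho)\setminus\{x\}$. Then for every $C>1$ there is a retraction of distortion $C$ up to scale $\rho/C$.*

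*Proof.* By the isotopy lemma for distance functions [15], each ball of radius less than $\rho$ is a cell. Apply Lemma 5.1 and Theorem 4.4 with $\lambda^{2N}=C$. $\square$

The next lemma is essentially due to Gromov [13] and to Greene and Petersen [12]. We include a proof which does not require $M$ to be compact.

**Lemma 5.3.** *If (R1) holds, then $\operatorname{vol}B(x,r)\ge v r^n$ for all $x\in M$ and $0<r<\rho$, where $v=v(n,\lambda)>0$.*

*Proof.* Choose a compact smooth domain $\Omega\subset B(x,r)$ containing $\bar B(x,r/2)$ in its interior. By [20, Theorem 1.5], the Urysohn $(n-1)$-width of a compact metric space is at most a dimensional constant times the $n$th root of its $n$-dimensional Hausdorff content. Hence there is a continuous map $\phi$ from $\Omega$ to a finite complex $P$ of dimension at most $n-1$, whose fibers have diameter less than

$$d=c(n)\big(\operatorname{vol}B(x,r)\big)^{1/n}.$$

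Subdivide $P$ so that preimages of closed vertex stars have diameter less than $d$. Retain only the simplices which meet $\phi(\Omega)$, together with their faces.

By (R1), a map of the boundary of a disc whose image has diameter less than $t<\rho$ extends over the disc with image of diameter at most $2\lambda t$. Suppose that $d/r$ is sufficiently small in terms of $n$ and $\lambda$. Send each vertex of $P$ to a point in the preimage of its star, and extend over the skeleta. This gives a map $\psi:P\to M$ for which images of simplices have diameter $O(d)$ and $\operatorname{dist}(y,\psi\phi(y))=O(d)$. The same extension procedure, applied to the prisms over a fine triangulation of $\Omega$, joins $\psi\phi$ to the inclusion by a homotopy with tracks of diameter $O(d)$. All implied constants depend only on $n$ and $\lambda$.

Let $Q$ be the subcomplex generated by the simplices meeting $\phi(\partial\Omega)$. Since $d/r$ is small, both $\psi(Q)$ and the tracks of $\partial\Omega$ avoid $x$. Thus the inclusion $(\Omega,\partial\Omega)\to(M,M\setminus\{x\})$ factors up to homotopy through $(P,Q)$. This inclusion is nonzero on $H_n(\,\cdot\,;\mathbb Z/2)$, whereas $H_n(P,Q;\mathbb Z/2)=0$. The contradiction bounds $d/r$ from below. $\square$

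Under a lower bound on the sectional curvature, collapse of volume is the only obstruction.

**Theorem 5.4.** *(a) Let $M$ have nonnegative sectional curvature. Then $M$ has a retraction satisfying (1.1) if and only if $\lim_{r\to\infty}r^{-n}\operatorname{vol}B(x,r)>0$.*

*(b) Let $M$ have sectional curvature at least $-1$. Then $M$ has a retraction of finite distortion up to some positive scale if and only if $\inf_x\operatorname{vol}B(x,1)>0$.*

*The distortion, and in (b) also the scale, can be chosen to depend only on $n$ and on a positive lower bound for the respective volume quantity.*

*Proof.* Necessity follows from Theorem 4.4 and Lemma 5.3.

For sufficiency we claim that for each $v>0$ there is $c=c(n,v)\in(0,1)$ with the following property. If the sectional curvature is at least $-1$ and $\operatorname{vol}B(x,1)\ge v$, then there is a cell $D$ with $B(x,c)\subset D\subset B(x,1)$.

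Otherwise there are counterexamples $(M_i,x_i)$ with $c=1/i$. A subsequence converges in the pointed Gromov-Hausdorff sense to an $n$-dimensional Alexandrov space $(X,p)$. By the pointed form of Perelman's stability theorem [19, Theorem 7.11], for large $i$ there are open embeddings $\psi_i:B(p,1)\to M_i$ which are $o(1)$-close to the Hausdorff approximations and whose images contain $B(x_i,1/2)$. In particular, $B(p,1)$ is a topological manifold. Choose an open set $D$ homeomorphic to $\mathbb R^n$ and a number $\delta\in(0,1/4)$ with $B(p,2\delta)\subset D\subset B(p,1/2)$. Then $B(x_i,\delta)\subset\psi_i(D)\subset B(x_i,1)$ for large $i$. This contradiction proves the claim.

By the Bishop-Gromov inequality there is $v>0$ with $\operatorname{vol}B(x,r)\ge vr^n$ for all $x$, where $r$ is arbitrary in case (a) and $r\le1$ in case (b). After dividing distances by $r$, the claim gives a cell between $B(x,cr)$ and $B(x,r)$. Lemma 5.1 and Theorem 4.4 complete the proof. $\square$

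For example, a paraboloid of revolution has a retraction satisfying the lower inequality in (1.1), and another satisfying the upper one, but none satisfying both. The next theorem shows that this cannot happen on a homogeneous manifold.

**Theorem 5.5.** *A homogeneous Riemannian manifold $M$ has a retraction satisfying (1.1) if and only if it is contractible.*

*Proof.* Necessity follows from Theorem 3.2. Let $M$ be contractible. It is quasi-isometric to the identity component of its isometry group. By [6, Lemma 6.7], it is therefore quasi-isometric to a closed connected group $G$ of real upper triangular matrices, which we equip with a left-invariant metric.

i) We first verify the hypothesis of Lemma 5.1 for $G$. Let $E$ be the exponential radical of $G$ and $\mathfrak e$ its Lie algebra. The quotient $G/E$ is simply connected and nilpotent. By [7, Lemma 4.3 and the proof of Theorem 4.4], there is a homeomorphism of $G$ with $\mathfrak e\times G/E$ under which the distance from the identity to $(u,h)$ is comparable, up to multiplicative and additive constants, to

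$$\log(1+\|u\|)+\operatorname{dist}_{G/E}(1,h).$$

By Guivarc'h's estimate [16], the last term is comparable in the same sense to $\sum_j\|h_j\|^{1/j}$, where $\log h=\sum_jh_j$ is decomposed along complements in the lower central series. Thus, for suitable $\lambda$, a box

$$\{\|u\|<e^s,\ \ \|h_j\|<s^j\text{ for all }j\}$$

provides a cell between $B(1,r)$ and $B(1,\lambda r)$ whenever $r\ge\operatorname{inj}(G)$. Smaller balls are cells themselves, and left translations move these cells to all other centers.

ii) Both $M$ and $G$ are contractible and homogeneous. Hence in each of them, every ball of radius $r$ is contractible in a concentric ball whose radius depends only on $r$. Extension over the skeleta of triangulations of bounded mesh therefore gives continuous quasi-isometries $\phi:M\to G$ and $\psi:G\to M$. It also gives homotopies from $\psi\phi$ and $\phi\psi$ to the identities with uniformly bounded tracks. These maps are proper homotopy equivalences, so $\dim G=n$. By i) and Lemma 5.1, $G$ is round up to scale $\infty$.

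Now map a ball, or a loop in an annulus, from $M$ to $G$ by $\phi$. Contract it there, map the contraction back by $\psi$, and add the homotopy from $\psi\phi$ to the identity. If $r\ge a_0$, respectively $a\geq a_0$, with $a_0$ sufficiently large, then all additive errors are absorbed into multiplicative constants. This proves (R1) for $r\geq a_0$ and (R2) for $a\ge a_0$.

Fix $0<\iota<\min\{\operatorname{inj}(M),a_0\}$. Balls of radius at most $\iota$ are contractible. For $\iota<r<a_0$ we use the contraction of $B(x,a_0)$. Hence (R1) holds at all scales, with some constant $\lambda'$.

Finally let $n\ge3$ and $a<a_0$. A loop in $A(x;a,b)$ bounds a disc in $B(x,\lambda'b)$. By general position we may assume that the disc avoids $x$, and we then push it radially out of $B(x,\min\{a,\iota\})$. Since $\min\{a,\iota\}\ge a\iota/a_0$, this proves (R2) in the remaining range. Theorem 4.4 gives the retraction. $\square$

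We close by showing that (R2) cannot be omitted from Theorem 4.4, even on a manifold diffeomorphic to Euclidean space.

**Example 5.6.** Mazur [21] constructed a compact contractible smooth $4$-manifold $W$ whose boundary $\Sigma$ is not simply connected and whose double is $S^4$. Thus the closed $4$-ball can be written as

$$W\cup(\Sigma\times[\delta,1])\cup W',$$

where $W'$ is a copy of $W$ with an open ball removed. Give the collar the conical metric $dt^2+t^2g_\Sigma$. On $W$ use $\delta^2$ times a fixed metric which is conical near $\Sigma$. On $W'$ use a fixed metric which is conical near $\Sigma$ and Euclidean near the boundary sphere. Insert these metrics, with $\delta=1/j$, into the unit balls centered at $(4j,0,0,0)$, $j\geq3$. We obtain a complete metric on $\mathbb R^4$ for which the identity is a quasi-isometry to the Euclidean metric.

This metric satisfies (R1) at all scales. Extend $t$ by $\delta$ on each copy of $W$ and by $1$ outside the collars and the copies of $W$. Scaling and compactness give $\operatorname{inj}(y)\ge c\,t(y)$, with $c>0$ independent of $j$. There are three cases.

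- If $r\le c\,t(y)$, then $B(y,r)$ is contractible.
- If $c\,t(y)<r<c/(1+c)$, then $B(y,r)$ lies in the contractible set $W\cup(\Sigma\times[\delta,t(y)+r])$, which has diameter $O(r)$.
- If $r\ge c/(1+c)$, then $B(y,r)$ lies in a Euclidean ball which has diameter $O(r)$ in the new metric.

On the other hand, let $x\in W$ and take an essential loop in $\Sigma\times\{\sqrt\delta\}$. For small $\delta$ it lies in $A(x;\sqrt\delta/2,2\sqrt\delta)$. For a suitable constant $C$, the annulus $A(x;C\delta,1/2)$ is contained in the collar, where the loop remains essential. Letting $\delta\to0$, we see that (R2) fails for all $\lambda$ and $\rho$. By Theorem 4.4, this metric admits no retraction of finite distortion up to any positive scale.
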